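\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\nf}{\operatorname{nf}}
\newcommand{\UR}{\operatorname{UR}}
\newcommand{\NX}{\operatorname{NX}}
\newcommand{\un}[1]{\langle #1\rangle}
\newcommand{\LG}{\mathcal{L}(G)}

\title{The Complexity of Current-State Opacity\\ under Selective Dynamic Information Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the dynamic information release mechanism (DIRM) of Hou, Yin and Li, a discrete-event system withholds certain events and discloses all of them, in their original positions, on entering a release state. For a deterministic plant with $n$ states and event set $\Sigma$, their test for current-state opacity uses an observer whose size is bounded by $2n\cdot16^n$. We study a more general mechanism, in which the withheld events form $k$ classes and each state releases its own set of classes. First, we verify opacity in time $O(n|\Sigma|\beta_k^n)$ for every fixed $k$, where $\beta_k$ counts the antichains of an explicit poset and $\beta_0,\dots,\beta_3=2,3,6,22$. For the DIRM, which is the case $k=1$, this is $O(n|\Sigma|3^n)$. Then we show, for fixed $k$ and unrestricted event sets, that the base is sharp in two senses. A shortest violation can have length $\beta_k^n/n^{O(1)}$, and the optimal running-time exponent is exactly $\log_2\beta_k$ times that of opacity under natural projection. Finally, when $k$ is part of the input, verification is EXPSPACE-complete in general and PSPACE-complete for nested release sets. No unproved complexity hypothesis is used.
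\end{abstract}

\noindent\textbf{Keywords:} Opacity, Discrete-Event Systems, Selective Declassification, Computational Complexity

\section{Introduction}

Many systems keep records that become public only later. A log is opened for an audit, or a file is declassified when a procedure ends. An eavesdropper who obtains such a record can revise its view of the past, and so learn something about the present. Opacity asks that this reasoning never establish with certainty that the system is in a secret situation.

We study current-state opacity of discrete-event systems modeled by finite automata; see \cite{yin} for a recent overview. Under natural projection, the property is checked on an observer with at most $2^n$ states, and the problem is PSPACE-complete \cite{cassez,bm}. Observations that can be revised afterwards are called Orwellian, and in full generality they make opacity undecidable \cite{bryans}. Three decidable models are closest to the present work.
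\begin{itemize}
\item Downgrading Events: In the model of Mullins and Yeddes \cite{mullins}, a designated event reveals the whole string executed so far.
\item Rational Observation: B\'erard and Mullins \cite{berard} allow an observation function given by a finite transducer, and prove PSPACE-completeness. Their model covers the selective declassification of Best and Darondeau \cite{best}, where each downgrading event reveals its own set of confidential events. The downgrading events are themselves observed, and strings are compared by their final observations.
\item State-Based Release: In the DIRM of Hou, Yin and Li \cite{hou}, disclosure is triggered by a state, so the trigger need not be observed. Strings are compared by their entire observation histories. The main theorem of \cite{hou} reduces opacity to reachability in the DIRM-observer, whose size is bounded there by $2n\cdot16^n$. We know of no better published bound for this model.
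\end{itemize}

The last result leaves two questions. One is the true cost of verification, since the gap between $2^n$ and $16^n$ is large. The other is what happens when release is not all-or-nothing, as in a system with several logs that are opened at different places. In that setting two strings with the same history can perform the same release arbitrarily far apart. Moreover, a release no longer brings the intruder up to date, which is the fact on which the DIRM-observer rests.

This paper answers both questions for deterministic plants with $k$ classes of withheld events. Its contributions are the following.
\begin{itemize}
\item First, for fixed $k$ we verify opacity in time $O(n|\Sigma|\beta_k^n)$ (Theorem~\ref{thm:main}). For the DIRM the base drops from $16$ to $3$. This cannot be achieved by minimizing the DIRM-observer, because an automaton that follows the plant's string and detects violations may need $5^{n-13}$ states (Proposition~\ref{prop:five}).
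\item Second, for fixed $k$ and event sets that may grow with $n$, we show that $\beta_k$ is intrinsic to the problem. It gives the worst-case length of a shortest violation up to polynomial factors (Theorem~\ref{thm:length}). Also, an algorithm with a base below $\beta_k$ exists if and only if one with a base below $2$ exists for natural projection (Theorem~\ref{thm:exponent}).
\item Finally, when $k$ is part of the input, the problem is EXPSPACE-complete. It is PSPACE-complete when the release sets are nested, and more generally when their breadth, defined in Section~\ref{sec:unbounded}, is bounded (Theorem~\ref{thm:space}).
\end{itemize}

Several of our tools are known. We use a normal form under partial commutation, as in trace theory \cite{traces}, and prune subsets by a simulation order, as in \cite{abdulla}. Counting observer states one plant state at a time appears in \cite{wintenberg}. Counters and two-rail encodings inside a subset construction are used in \cite{ryzhikov,bmo}, and the method of recognizing invalid encodings goes back to \cite{meyer}. The time lower bounds for opacity in \cite{bmo} assume the Exponential Time Hypothesis or its strong form. Refutations of that hypothesis were reported in 2026 (see \cite{eth}), and we do not use it.

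Section~\ref{sec:pre} fixes notation and defines $\beta_k$. Section~\ref{sec:model} introduces selective release and a normal form for histories. Section~\ref{sec:aug} builds an augmented system that reads normal forms, and Section~\ref{sec:obs} turns it into an observer. Section~\ref{sec:tight} proves the complexity results, and Section~\ref{sec:con} concludes. Three longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and $n=|X|$ states. Its language is $\LG$, and $\delta(s)$ abbreviates $\delta(x_0,s)$. The set of secret states is $X_S\subseteq X$. We write $s[1,j]$ for the prefix of $s$ of length $j$, $\epsilon$ for an empty string or list, and $[d]$ for $\{1,\dots,d\}$. When $k$ is fixed, constants in $O(\cdot)$ may depend on $k$.

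\subsection{Two Posets and Their Antichains}

An antichain of a finite poset is a set, possibly empty, of pairwise incomparable elements. Taking minimal elements is a bijection from upward-closed sets to antichains.

\begin{definition}
Let $\mathcal B_k$ be the set of subsets of $[k]$, ordered by inclusion. Let
\[
\mathcal C_k=\{(d,F):0\le d<k,\ F\subseteq[d]\},\qquad
(d,F)\le(d',F')\iff d\ge d'\text{ and }F\subseteq F'.
\]
The number $\beta_k$ is the larger of the numbers of antichains of $\mathcal B_k$ and of $\mathcal C_k$.
\end{definition}

\begin{example}
For $k=0,1,2,3$, the poset $\mathcal B_k$ has $2,3,6,20$ antichains; these are the Dedekind numbers. The posets $\mathcal C_0,\mathcal C_1,\mathcal C_2$ have $1,2,5$ antichains. The poset $\mathcal C_3$ consists of the least element $(2,\emptyset)$ and the zigzag
\[
(0,\emptyset)>(1,\emptyset)<(1,\{1\})>(2,\{1\})<(2,\{1,2\})>(2,\{2\}),
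\]
so it has $1+21$ antichains. Thus $\beta_0,\dots,\beta_3=2,3,6,22$.
\end{example}

\section{Opacity under Selective Information Release}\label{sec:model}

\subsection{The Selective Release Mechanism}

Let $K=[k]$, and partition the events as
\[
\Sigma=\Sigma_{uo}\,\dot\cup\,\Sigma_0\,\dot\cup\,\Sigma_1\,\dot\cup\cdots\dot\cup\,\Sigma_k .
\]
Events in $\Sigma_{uo}$ are unobservable, events in $\Sigma_0$ are observable, and the others are withheld until released. An event in $\Sigma_c$ has \emph{class} $c$. A \emph{selective release mechanism} is a map $R:X\to2^K$. We put $R^+(x)=R(x)\cup\{0\}$, so that class $0$ is released everywhere. A \emph{system with $k$ classes} consists of $G$, the partition, $R$ and $X_S$.

\begin{definition}
Position $i$ of $s\in\LG$ is \emph{visible in $s$} if its event has a class $c$ and $c\in R^+(\delta(s[1,j]))$ for some $j$ with $i\le j\le|s|$. The projection $P_R(s)$ is the subsequence of events at visible positions. The \emph{history} and the \emph{current-state estimate} of $s$ are
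\[
H_R(s)=\{P_R(s[1,j]):0\le j\le|s|\},\qquad
\hat X(s)=\{\delta(t):t\in\LG,\ H_R(t)=H_R(s)\}.
\]
The string $s$ is a \emph{violation} if $\hat X(s)\subseteq X_S$. The system is \emph{current-state opaque} if it has no violation.
\end{definition}

\begin{remark}
For $k=0$ this is opacity under natural projection. For $k=1$ it is the definition of \cite{hou}, with $\Sigma_r=\Sigma_1$ and $X_r=\{x:R(x)=\{1\}\}$. That paper adopts the convention that no withheld event enters a release state. Our upper bounds do not need it, and our lower-bound systems for $k=1$ satisfy it.
\end{remark}

\subsection{The Normal Form of a History}

A \emph{letter} is an event outside $\Sigma_{uo}$. A \emph{marker} is a nonempty subset of $K\cup\{0\}$. The \emph{log} $\lambda(s)$ is obtained as follows. For $j=1,\dots,|s|$, first write the $j$th event if position $j$ is visible in $s$. Then, if some positions are visible in $s[1,j]$ but not in $s[1,j-1]$, write the set of their classes as a marker.

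The \emph{$c$-subsequence} of a word of letters and markers consists of its letters of class $c$ and its markers containing $c$. The word is \emph{balanced} if, for every $c$, this subsequence is a concatenation of groups, each made of one or more letters followed by one marker. Every log is balanced.

Consider the rewriting rule
\begin{equation}\label{eq:rule}
\sigma D\ \longrightarrow\ D\sigma\qquad\text{if the class of the letter $\sigma$ is not in the marker $D$.}
\end{equation}
It preserves the order of the letters, the order of the markers and every $c$-subsequence. It terminates, because markers only move left.

\begin{lemma}\label{lem:nf}
Every log $\lambda(s)$ rewrites to a unique irreducible word $\nf(s)$. For $s,t\in\LG$, we have $H_R(s)=H_R(t)$ if and only if $\nf(s)=\nf(t)$.
\end{lemma}

\begin{proof}
Number the markers of a balanced word from left to right. The \emph{date} of a letter is the number of the first later marker containing its class. The \emph{dated word} is the sequence of letters together with their dates. Rule~\eqref{eq:rule} preserves it.

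If $\lambda(s)$ has $m$ markers, then $H_R(s)=\{w_0,\dots,w_m\}$, where $w_e$ is the subsequence of letters of date at most $e$. Conversely, $H_R(s)$ determines the sequence $w_0,\dots,w_m$, since the lengths strictly increase. Dates do not decrease within a class. Hence the $i$th letter of class $c$ in $w_m$ has as its date the least $e$ for which $w_e$ has at least $i$ letters of class $c$. So the history and the dated word determine each other.

It remains to show that a balanced irreducible word is determined by its dated word. Marker $e$ is the set of classes of the letters of date $e$, and all letters of date at most $e$ precede it. The last letter before marker $e$ is immediately followed by a marker of number at most $e$. By irreducibility that marker contains its class, so the letter has date at most $e$. Thus the last letter before marker $e$ is exactly the last letter of date at most $e$. This fixes the position of every marker.
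\end{proof}

\begin{example}
Let $a\in\Sigma_1$ and $b\in\Sigma_2$. For $m\ge1$, the logs $a\{1\}b^m\{2\}$ and $ab^m\{1\}\{2\}$ both give the history $\{\epsilon,a,ab^m\}$. The intruder cannot tell how many $b$'s had occurred when $a$ was released. The first log is the normal form of both.
\end{example}

A \emph{block} is a word $\sigma\mu$, where $\sigma$ is a letter and $\mu$ is a list of pairwise disjoint markers whose first entry, if there is one, contains the class of $\sigma$. Every normal form splits uniquely into blocks, and every concatenation of blocks is irreducible.

\section{Augmenting the System with Pending Releases}\label{sec:aug}

\subsection{The Augmented System}

We define a nondeterministic automaton $\tilde G$ that reads blocks. A normal form announces each release as early as possible, so $\tilde G$ keeps announced releases in a queue until the plant performs them. For a list $Q$ of markers, let $\un Q$ be their union.

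Consider tuples $z=(x,F,O,Q)$, where $x\in X$, $F\subseteq K$, $O\subseteq K\cup\{0\}$, $Q$ is a list of markers, and $F$, $O$ and the entries of $Q$ are pairwise disjoint. The set $F$ holds the classes with an occurrence that must stay invisible. The set $O$ holds the classes with an occurrence whose release is still to be announced. We call $z$ a \emph{configuration} if
\begin{equation}\label{eq:live}
R^+(x)\cap(F\cup O\cup\un Q)\quad\text{is empty or equals the first marker of }Q .
\end{equation}
It is \emph{settled} if this set is empty.

The states of $\tilde G$ are the configurations. The initial one is $z_0=(x_0,\emptyset,\emptyset,\epsilon)$, and the \emph{final} ones are those with $O=\emptyset$ and $Q=\epsilon$. There are three kinds of moves, each allowed only if its target is defined and is a configuration.
\begin{itemize}
\item \emph{Pop.} An unsettled configuration deletes the first marker of $Q$, and thereby becomes settled.
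\item \emph{Silent step.} A settled configuration moves to $(\delta(x,\sigma),F,O,Q)$ if $\sigma\in\Sigma_{uo}$. It moves to $(\delta(x,\sigma),F\cup\{c\},O,Q)$ if $\sigma\in\Sigma_c$ and $c\in K\setminus(O\cup\un Q)$.
\item \emph{Block step.} Let $\sigma\mu$ be a block with $\sigma\in\Sigma_c$, $c\notin F\cup\un Q$ and $\un\mu\subseteq O\cup\{c\}$. A settled configuration reads it and moves to
\[
\bigl(\delta(x,\sigma),\ F,\ (O\cup\{c\})\setminus\un\mu,\ Q\mu\bigr).
\]
\end{itemize}
Only block steps consume input. Note that $O$ depends only on the input read. Also, $Q$ is a suffix of the list of markers read, and has at most $k+1$ entries. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:aug}
Let $u$ be a word of blocks. Then $\tilde G$ has a run on $u$ from $z_0$ to a final configuration with plant state $x$ if and only if some $t\in\LG$ satisfies $\nf(t)=u$ and $\delta(t)=x$.
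\end{lemma}

\subsection{Domination in $\tilde G$}

Write $(F,Q)\sqsubseteq(F',Q')$ if $F\subseteq F'$ and $Q$ is a suffix of $Q'$. We use the same order for tuples that agree in $x$ and $O$. A smaller configuration has fewer obligations, and it can imitate a larger one.

\begin{lemma}\label{lem:sim}
Let $z\sqsubseteq z'$ be configurations. If $z'$ has a run on $u$ to $y'$, then $z$ has a run on $u$ to some $y\sqsubseteq y'$. If $y'$ is final, so is $y$.
\end{lemma}

\begin{proof}
Any tuple below a configuration is a configuration. Indeed, its set in~\eqref{eq:live} is unchanged if the two queues are equal. If its queue is shorter, that set is empty, because markers are disjoint. In particular, a tuple below a settled configuration is settled.

Now consider one move of $z'$. If it is a step, then $z$ is settled and satisfies the side conditions of the same step, and the targets are again ordered. If it is a pop and the queues are equal, then $z$ pops too. If it is a pop and the queue of $z$ is shorter, then $z$ is already below the target and does not move. Induction on the run proves the first claim. The second is immediate.
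\end{proof}

For $c\in K$ and a list $T$ of disjoint markers contained in $K\setminus\{c\}$, define
\[
\mathcal C(c,T)=\{(F,Q): Q\text{ is a suffix of }T,\ F\subseteq K\setminus(\{c\}\cup\un Q)\}.
\]

\begin{lemma}\label{lem:embed}
Under $\sqsubseteq$, a set of pairs with one common queue has at most $\beta_k$ antichains. The same holds for $\mathcal C(c,T)$.
\end{lemma}

\begin{proof}
The first set embeds in $\mathcal B_k$. For the second, renumber the classes so that $c=k$ and the markers of $T$, in order, are consecutive intervals ending at $k-1$. Every suffix $Q$ then has $\un Q=\{d+1,\dots,k-1\}$ for a unique $d$ with $0\le d<k$, and shorter suffixes have larger $d$. The condition on $F$ becomes $F\subseteq[d]$. So $(F,Q)\mapsto(d,F)$ is an order embedding into $\mathcal C_k$.
\end{proof}

\section{Verification of Opacity using the Antichain Observer}\label{sec:obs}

For a set $q$ of configurations, let $\UR(q)$ be its closure under pops and silent steps. Let $\NX_a(q)$ be its set of successors under the block $a$, and let $\min q$ be its set of $\sqsubseteq$-minimal elements. The \emph{antichain observer} $Obs(\tilde G)$ is the reachable part of the deterministic automaton over blocks given by
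\[
q_0=\{z_0\},\qquad f(q,a)=\min\NX_a(\UR(q)).
\]
Its output $E(q)$ is the set of plant states of the final configurations in $\UR(q)$. States are recorded immediately after a block step, before any pop or silent step. This choice makes Lemma~\ref{lem:embed} applicable.

\begin{proposition}\label{prop:est}
For every word $u$ of blocks, $E(f(q_0,u))=\{\delta(t):t\in\LG,\ \nf(t)=u\}$.
\end{proposition}

\begin{proof}
Define the unpruned sets $Z(\epsilon)=\{z_0\}$ and $Z(ua)=\NX_a(\UR(Z(u)))$. The set $\NX_a(\UR(\min Z(u)))$ is contained in $Z(ua)$. By Lemma~\ref{lem:sim}, it has an element below each element of $Z(ua)$. Hence $f(q_0,u)=\min Z(u)$ by induction. Lemma~\ref{lem:sim} also gives $E(\min Z(u))=E(Z(u))$, and Lemma~\ref{lem:aug} identifies this set.
\end{proof}

\begin{proposition}\label{prop:size}
$Obs(\tilde G)$ has at most $(k+3)^{k+3}\beta_k^n$ states.
\end{proposition}

\begin{proof}
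Let $q\ne\emptyset$ be reached by a word whose last block is $\sigma\mu$, with $\sigma$ of class $c$. Its elements have the form $(x,F,O,Q\mu)$ with a common $O$. All the lists $Q$ are suffixes of the longest one, say $T$. A block step starts from a settled configuration, so $0\notin\un Q$. Its side condition gives $c\notin F\cup\un Q$.

If $c\ne0$, every pair $(F,Q)$ therefore lies in $\mathcal C(c,T)$. If $c=0$, then $0\in O\cup\un\mu$, and~\eqref{eq:live} puts $0$ in the first marker of $Q\mu$. This forces $Q=\epsilon$. In both cases the pairs at each $x$ form an antichain. By Lemma~\ref{lem:embed}, there are at most $\beta_k^n$ sets $q$ for given $(c,O,T,\mu)$.

To specify $O$ and $T\mu$, assign each of the $k+1$ classes to $O$, to one of at most $k+1$ markers, or to neither. There are at most $k+2$ ways to split the list and $k+1$ choices of $c$. Including $q_0$ and $\emptyset$, there are at most $2+(k+1)(k+2)(k+3)^{k+1}\beta_k^n$ states, which is within the stated bound.
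\end{proof}

The two propositions give the main result.

\begin{theorem}\label{thm:main}
A system with $k$ classes is current-state opaque if and only if no state $q$ of $Obs(\tilde G)$ satisfies
\[
\emptyset\ne E(q)\subseteq X_S .
\]
This can be checked in time $(k+2)^{O(k+1)}\,n|\Sigma|\,\beta_k^n$. In particular, current-state opacity under the DIRM can be verified in time $O(n|\Sigma|3^n)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nf} and Proposition~\ref{prop:est}, $E(f(q_0,u))$ equals $\hat X(s)$ if $u=\nf(s)$ for some $s\in\LG$, and is empty otherwise. So the nonempty outputs are exactly the current-state estimates, which proves the criterion.

For an observer state $q$, the set $\UR(q)$ has at most $n2^k(k+2)$ elements, each with at most $|\Sigma|+1$ pops and silent steps. It is found by graph search. There are at most $|\Sigma|(k+2)^{k+1}$ blocks. For each block, the successor is computed, pruned and looked up in a trie in time $(k+2)^{O(k+1)}n$. Multiplying by the bound of Proposition~\ref{prop:size} gives the running time.
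\end{proof}

\begin{example}
Let $k=1$. After a block of class $0$, a plant state is absent, present with $F=\emptyset$, or present only with $F=\{1\}$. After a block of class $1$, it is just absent or present. This accounts for the base $3$.
\end{example}

The antichain observer reads $\nf(s)$, which already tells which events will be released. The DIRM-observer of \cite{hou} reads $s$ itself and must be ready for both outcomes. No automaton of that kind attains the base $3$.

\begin{proposition}\label{prop:five}
For every $n\ge14$ there is an $n$-state system with one class for which every deterministic automaton that reads $s\in\LG$ and decides whether $s$ is a violation has at least $5^{n-13}$ states.
\end{proposition}

\begin{proof}
Let $N=n-13$, $\Sigma_1=\{h,h'\}$ and $\Sigma_{uo}=\{u,u'\}$. The states are $x_0,x_1,x_2$, the states $g_v,g'_v$ for $v\in\{\epsilon,h,h'\}$, the states $y_1,\dots,y_N$, and four end states. The end states realize the four combinations of secret or not and releasing or not. No other state is secret or releasing. The transitions that are not observable are
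\[
x_0\xrightarrow{u}x_1\xrightarrow{h}x_2,\quad x_0\xrightarrow{u'}g_\epsilon,\quad
x_0\xrightarrow{h}g_h,\quad x_0\xrightarrow{h'}g_{h'},\quad g_v\xrightarrow{u}g'_v .
\]
An observable event $a_{i,v}$ takes $g'_v$ to $y_i$, and loops at $x_2,g_\epsilon,g_h,g_{h'},y_1,\dots,y_N$. For $j=1,2,3$, an observable event $b_{i,j}$ takes $x_2$ to a secret end state, which releases exactly when $j=3$. It takes $y_i$ to a non-secret end state, which releases exactly when $j\ge2$.

Let $w$ be a word of events $a_{i,v}$, and let $A_i=\{v:a_{i,v}\text{ occurs in }w\}$. For $j=1,2,3$, the string $uhwb_{i,j}$ is a violation exactly when $A_i=\emptyset$, $\epsilon\notin A_i$ and $h\notin A_i$, respectively. These tests separate the five sets $\emptyset,\{h'\},\{h\},\{\epsilon\},\{\epsilon,h\}$, and the sets $A_i$ can be chosen independently. Hence $5^N$ strings $uhw$ lead to pairwise different states.
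\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}

\subsection{Length of a Shortest Violation}

Fix $k$. Let $\mathcal V$ be one of $\mathcal B_k,\mathcal C_k$ that has $\beta_k$ antichains, and let $\mathcal U$ be the set of its upward-closed subsets, so that $|\mathcal U|=\beta_k$. We show that a single plant state can store an element of $\mathcal U$.

A \emph{ring machine} has a finite set $S$ of control states, with initial state $p_0$ and final state $p_f\ne p_0$. It has a length $N$ and a set of instructions $I\subseteq S\times\mathcal U\times S\times\mathcal U$. Its memory is a word $U_1\cdots U_N\in\mathcal U^N$, with all entries initially $\emptyset$. An instruction $(p,V,p',V')$ applies if the control state is $p$ and $U_1\subseteq V$. It leads to control state $p'$ and memory $U_2\cdots U_NV'$. We say that it \emph{claims} $V$ and \emph{writes} $V'$; a claim may exceed the stored value. A \emph{pass} consists of $N$ consecutive instructions. An \emph{accepting computation} is a sequence of instructions that applies from the start and ends in $p_f$. The following lemma is proved in the appendix.

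\begin{lemma}\label{lem:ring}
For fixed $k$, a ring machine can be converted, in time polynomial in $N+|S|+|I|$, into a system with $k$ classes, $N+O(\log|S|)$ states and $|I|+O(\log|S|)$ events. The system has a violation if and only if the machine has an accepting computation. Every violation contains an accepting computation as a subsequence.
\end{lemma}

\begin{theorem}\label{thm:length}
Fix $k\ge0$. Every non-opaque $n$-state system with $k$ classes has a violation of length $O(n\beta_k^n)$. For all large $n$, there is such a system with $O(n)$ events whose shortest violation has length at least $\beta_k^n/n^{O(1)}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:size}, some word $u$ of $O(\beta_k^n)$ blocks has a nonempty output contained in $X_S$. A shortest run of $\tilde G$ on $u$ to a final configuration repeats no configuration without reading input. So it has $O(n\beta_k^n)$ moves. The proof of Lemma~\ref{lem:aug} shows that its events form a string with normal form $u$, which is a violation.

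For the lower bound, list $\mathcal U$ by nondecreasing cardinality and identify its elements with the digits $0,\dots,\beta_k-1$. A claimed digit is then at least the stored digit. Consider a machine whose first pass writes the number $\beta_k^N-1$. Each later pass claims a number, least significant digit first, and writes that number minus one, keeping the borrow in its control. It enters $p_f$ if a borrow remains at the end, that is, if the claimed number was zero.

Exact claims give an accepting computation. Any pass lowers the stored number by at most one, and zero can be claimed only when zero is stored. So every accepting computation has at least $\beta_k^N$ passes. Since $|S|$ and $|I|$ are $O(N)$, Lemma~\ref{lem:ring} gives a system with $N+O(\log N)$ states. Take $N=n-O(\log n)$ and pad with isolated states.
\end{proof}

\subsection{The Optimal Running-Time Exponent}

Let $e_k$ be the infimum of the numbers $e\ge0$ such that opacity of systems with $k$ classes is decidable in deterministic time $2^{en}(n+|\Sigma|)^{O(1)}$. The classical observer gives $e_0\le1$.

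A \emph{register program} has registers with finitely many values, given initial contents, and a nondeterministic control graph with an initial and a final node. Each edge reads at most two specified registers and, according to a table, either blocks or overwrites them. The program accepts if some execution reaches the final node. The next lemma, proved in the appendix, says that the antichain observer can be updated in place.

\begin{lemma}\label{lem:inplace}
For fixed $k$, an $n$-state system with $k$ classes can be converted in polynomial time into a register program with $n$ registers of $\beta_k$ values each. The program accepts if and only if the system is not opaque.
\end{lemma}

\begin{theorem}\label{thm:exponent}
For every $k\ge0$, we have $e_k=e_0\log_2\beta_k$.
\end{theorem}

\begin{proof}
Fix $j,k\ge0$. We reduce the problem with $j$ classes to the problem with $k$ classes. The total cardinality of a word in $\mathcal U^b$ takes at most $b2^k+1$ values. So there are at least $\beta_j^a$ words of one common total cardinality, where
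\[
a=\Bigl\lfloor\log_{\beta_j}\frac{\beta_k^b}{b2^k+1}\Bigr\rfloor .
\]
Fix a large $b$, and use $\beta_j^a$ such words as codewords for the contents of $a$ registers. If one codeword is componentwise contained in another, the two are equal.

Given an $n$-state system with $j$ classes, take the program of Lemma~\ref{lem:inplace}. Store its registers in $\lceil n/a\rceil$ codewords of a ring machine of length $N=b\lceil n/a\rceil$. The first pass writes the initial contents. In every later pass, the control blocks unless each group of $b$ claims forms a codeword. This forces all those claims to be exact. An edge of the program takes two passes. The first copies the memory and remembers the at most two codewords concerned. The second copies it again and writes their new values.

This machine has polynomial size. Lemma~\ref{lem:ring} turns it into a system with $k$ classes and $(b/a)n+O(\log(n+|\Sigma|))$ states, which is opaque exactly when the given one is. Hence $e_j\le(b/a)e_k$. As $b$ grows, $b/a$ tends to $\log_2\beta_j/\log_2\beta_k$. So $e_j/\log_2\beta_j\le e_k/\log_2\beta_k$ for all $j,k$. By symmetry the ratio is constant, and $\beta_0=2$.
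\end{proof}

\begin{remark}
Up to polynomial factors, opacity under the DIRM is thus decidable in time $(3-\varepsilon)^n$ for some $\varepsilon>0$ if and only if opacity under natural projection is decidable in time $(2-\varepsilon')^n$ for some $\varepsilon'>0$. We do not determine $e_0$. Proving $e_0>0$ would separate P from PSPACE.
\end{remark}

\subsection{An Unbounded Number of Classes}\label{sec:unbounded}

The \emph{breadth} of $R$ is the largest $d$ for which there are classes $c_1,\dots,c_d\in K$ and states $y_1,\dots,y_d$ with $c_i\in R(y_j)$ exactly when $i=j$. If the sets $R(x)$ are nested, as with ordered security levels, the breadth is at most one.

\begin{theorem}\label{thm:space}
Let $k$ be part of the input. Deciding current-state opacity is EXPSPACE-complete, even if every class in $K$ is a single event and $|R(x)|\le1$ for all $x$. For every fixed $d$, it is PSPACE-complete on systems of breadth at most $d$. It is also PSPACE-complete on systems with nested release sets.
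\end{theorem}

\begin{proof}
\emph{Upper bounds.} An observer state and its closure have exponential size. Guessing a path block by block and applying Savitch's theorem gives membership in EXPSPACE.

Now suppose that the breadth is at most $d$. Modify $\tilde G$ by dropping the condition $c\notin F$ from block steps and allowing $F$ to meet $O\cup\un Q$, while still requiring $R(x)\cap F=\emptyset$. A class leaves $O\cup\un Q$ only by a pop at a state that releases it, which is impossible for a class in $F$. So no new run reaches a final configuration.

The modified automaton uses $F$ only through $B(F)=\{x:R(x)\cap F\ne\emptyset\}$, and $B(F\cup\{c\})=B(F)\cup B(\{c\})$. We may therefore store $B(F)$ instead of $F$. In an inclusion-minimal $F$ with a given $B(F)$, each class is released at a state that releases no other class of $F$. Hence $|F|\le d$, and $B(F)$ takes at most $(k+1)^d$ values. The configurations reachable on any one input then number at most $n(k+2)(k+1)^d$. So the unpruned subset construction can be explored in polynomial space.

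\emph{Lower bounds.} PSPACE-hardness holds already for deterministic plants with $k=0$ \cite{bm}. For EXPSPACE-hardness we use the following EXPSPACE-complete problem \cite[Theorem~5]{tiling}. The input is a number $m$ in unary, a set of square tile types with colored sides, and a seed type. The question is whether some rectangle of width $2^m$ has a tiling with matching adjacent sides, a white boundary and the seed in the top left corner.

Encode an array of tiles row by row. Write each tile after its $m$-bit column number, and end each row with $\#$. A nondeterministic automaton $A$ of polynomial size accepts exactly the words that are not such encodings or that break a constraint other than vertical matching. It guesses one of the following errors:
\begin{itemize}
\item the word does not have the required format;
\item a row does not start at column $0^m$, or does not end exactly after column $1^m$;
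\item some bit of a column number differs from the same bit of the previous number in the row plus its carry, modulo two;
\item the seed, the boundary or a horizontal pair is wrong.
\end{itemize}

Make the bits, the tiles, $\#$ and a new symbol $\$$ observable. Add withheld events $h_{i,b}$ for $i\in[m]$ and $b\in\{0,1\}$, each in its own class. The plant chooses unobservably among three branches. The first reads any word and then $\$$, entering the only secret state. The second runs $A$ and reads $\$$ from its accepting states.

The third branch looks for a vertical mismatch. It skips a prefix and reads $m$ consecutive bits, executing $h_{i,b}$ when the $i$th bit is $b$. It stores the next tile and skips a factor containing exactly one $\#$. It then reads $m$ consecutive bits again; when the $i$th bit is $b$, it passes through a state that releases $h_{i,1-b}$. Finally, it reads a tile that does not fit below the stored one, skips the remainder and reads $\$$. No other state releases anything, and nothing follows $\$$. Prefixing each nondeterministic choice with its own unobservable event and a fresh state makes the plant deterministic. Its size is polynomial.

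The history of a secret string is the set of prefixes of some word $w\$$. A string of the third branch that reads $w\$$ has this history exactly when none of its withheld events is released. That happens exactly when its two groups of bits agree. So the secret string is a violation exactly when $A$ rejects $w$ and $w$ has no vertical mismatch. The system is therefore non-opaque exactly when a tiling exists. Since EXPSPACE is closed under complement, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:con}

We extended history-based opacity from all-or-nothing release to selective release. A normal form for histories and a domination order give verification in time $O(n|\Sigma|\beta_k^n)$ for fixed $k$, and in time $O(n|\Sigma|3^n)$ for the DIRM. The same base governs shortest violations and the optimal exponent relative to natural projection. With an unbounded number of classes the problem becomes EXPSPACE-complete.

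Our lower bounds for fixed $k$ use event sets that grow with the plant, and we have not settled the case of a fixed event set. It would also be of interest to find the corresponding bases for $K$-step and infinite-step opacity.

\appendix
\section*{Appendix: Deferred Proofs}

\subsection*{Proof of Lemma~\ref{lem:aug}}

\emph{Only if.} Let $t$ be the string of events used by the steps of the run. Call a position of $t$ \emph{declared} if it comes from a block step. An undeclared position of class $c$ puts $c$ in $F$ permanently. By~\eqref{eq:live} and disjointness, neither the state it enters nor any later state releases $c$. So undeclared positions are invisible in $t$.

We claim that in every settled configuration of the run, $O\cup\un Q$ is the set of classes with a declared position not yet released. A block step adds the class of its letter to this set. If a step enters $x$, then by~\eqref{eq:live} the set $R^+(x)\cap(O\cup\un Q)$ is either empty or the marker removed by the next move. The claim follows by induction. At the end $O\cup\un Q$ is empty, so all declared positions are visible.

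It follows that $\lambda(t)$ is obtained by writing each letter when it is read and each marker when it is popped. The word $u$ is obtained in the same way, but with each marker written when it is appended to the queue. Markers leave the queue in their order of arrival. A letter read while $D$ is in the queue has its class outside $D$. Moving the markers left, starting with the first, therefore rewrites $\lambda(t)$ to $u$ by~\eqref{eq:rule}. As $u$ is irreducible, $u=\nf(t)$.

\emph{If.} Follow $t$ and $\lambda(t)$ together. At a visible position, take the block step for the corresponding block of $u$. At any other position, take a silent step. At a marker of $\lambda(t)$, pop. We check that these moves are allowed.

At any moment, let $p$ be the processed prefix of $\lambda(t)$, and let $v$ be the concatenation of the blocks read. They contain the same letters. Rewriting moves markers only left and preserves their order. So the markers of $v$ are those of $p$ followed by some list $Q$. Let $O$ be the set of classes whose subsequence in $v$ ends with a letter, and let $\Pi$ be the corresponding set for $p$. Let $F$ be the set of classes of the processed positions that are invisible in $t$. The data $F,O,Q$ change as the moves prescribe.

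The words $u$ and $\lambda(t)$ have the same $c$-subsequence. Hence that of $v$ is that of $p$ followed by the markers of $Q$ containing $c$. By balancedness there is at most one such marker. If there is one, then $c\in\Pi\setminus O$, and the next symbol of $\lambda(t)$ is not a letter of class $c$. Thus $O$ and the markers of $Q$ partition $\Pi$, and each block step satisfies $c\notin\un Q$. Balancedness of $u$ also gives $\un\mu\subseteq O\cup\{c\}$.

A class in $F$ is not released at the current state or at any later one. So it is not in $\Pi$, and it is not the class of a later visible position. This gives disjointness from $F$ and the remaining side conditions of both kinds of step.

Finally, suppose that a step enters $x$ and $R^+(x)\cap\Pi\ne\emptyset$. By the definition of the log, this set is the next symbol of $\lambda(t)$. It precedes the next letter in $u$ as well, so it is the first marker of $Q$. Thus~\eqref{eq:live} holds, and pops occur exactly at the unsettled configurations. At the end $p=\lambda(t)$ and $v=u$, so $O=\emptyset$ and $Q=\epsilon$. \qed

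\subsection*{Proof of Lemma~\ref{lem:ring}}

Use an event $h_c$ of class $c$ for each $c\in K$, and the \emph{clock events} $I\cup\{\$\}$. Every unobservable transition has its own event. States release nothing unless stated otherwise. To \emph{visit} a set $A\subseteq K$ is to enter a fresh state with release set $A$.

\emph{Writers and testers.} We define a prologue, an element $v_0\in\mathcal V$, and two paths for each element of $\mathcal V$.
\begin{itemize}
\item If $\mathcal V=\mathcal B_k$, the clock events are observable, the prologue is empty and $v_0=\emptyset$. The writer of $F$ executes $h_c$ for each $c\in F$. The tester of $F$ visits $K\setminus F$.
\item If $\mathcal V=\mathcal C_k$, the clock events have class $k$, the prologue is $h_1\cdots h_{k-1}$ and $v_0=(0,\emptyset)$. The writer of $(d,F)$ visits $\{1\},\dots,\{d\}$ in order, and then executes $h_c$ for each $c\in F$. The tester of $(d,F)$ visits $\{d+1\},\dots,\{k-1\}$ in order, and then $K\setminus F$.
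\end{itemize}
Each writer starts with an additional unobservable transition. The first visit of a tester is made by the event $\$$. All other visits are made by unobservable events.

For $w\in I^+$, let $s_w$ execute the prologue, then $w$, then the tester of $v_0$. Let $t$ execute the prologue, then $w$ with the writer of $v$ inserted at some point, then the tester of $v'$. Both may contain further unobservable transitions to states that release nothing. We claim that
\begin{equation}\label{eq:test}
H_R(t)=H_R(s_w)\iff v\le v'.
\end{equation}
For $\mathcal B_k$, the histories agree exactly when no $h_c$ is released, that is, when $v\subseteq v'$.

For $\mathcal C_k$, let $v=(d,F)$ and $v'=(d',F')$. The string $s_w$ discloses $h_1,\dots,h_{k-1}$ one at a time, and then all of $w\$$ at once. If $F\not\subseteq F'$, then $t$ discloses a second occurrence of some $h_c$. If $d<d'$, then $t$ does not disclose $h_{d+1}$ strictly before $w\$$. In both cases the histories differ. Suppose instead that $d\ge d'$ and $F\subseteq F'$. Since $F'\subseteq[d']$, the tester releases no class of $F$. Its visits to $\{d'+1\},\dots,\{d\}$ disclose nothing. The writer and the remaining visits make the same disclosures as $s_w$, in the same order. This proves~\eqref{eq:test}.

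\emph{The system.} Encode the control states by words in $\mathcal U^L$, with $L=2\lceil\log_2|S|\rceil$, writing each bit as $(\emptyset,\mathcal V)$ or $(\mathcal V,\emptyset)$. Componentwise inclusion between two such words implies equality.

The plant has \emph{cells} $y_1,\dots,y_N,y'_1,\dots,y'_L$. The \emph{read cells} are $y_1$ and all $y'_l$. The \emph{written cells} are $y_N$ and all $y'_l$. For an instruction $a=(p,V,p',V')$, put $\mathrm{in}_a(y_1)=V$ and $\mathrm{out}_a(y_N)=V'$. Let $\mathrm{in}_a(y'_l)$ and $\mathrm{out}_a(y'_l)$ be the $l$th components of the codes of $p$ and $p'$.

After the prologue, the plant chooses unobservably between a secret branch and a state $g$. The secret branch has $O(1)$ states, and the end of its tester is the only secret state. That state is reached exactly by the strings $s_w$ in which the first instruction of $w$ leaves $p_0$ and the last enters $p_f$. The rest of the plant is as follows.
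\begin{itemize}
\item The state $g$ loops on every $a\in I$. For each written cell $y$ and each $v\in\mathcal V$, a copy of the writer of $v$ leads from $g$ to a state $g_{y,v}$. There is a transition $g_{y,v}\xrightarrow{a}y$ if $v\in\mathrm{out}_a(y)$.
\item For $1\le i<N$ and every $a\in I$, there is a transition $y_{i+1}\xrightarrow{a}y_i$.
\item For each $v\in\mathcal V$, a state $\theta_v$ loops on every $a\in I$ and starts a copy of the tester of $v$.
\item For each read cell $y$ and each $v\in\mathcal V$, an unobservable transition leads from $y$ to a state $r_{y,v}$. There is a transition $r_{y,v}\xrightarrow{a}\theta_v$ if $v\notin\mathrm{in}_a(y)$.
\end{itemize}
This plant is deterministic, with $N+O(L)$ states and $|I|+O(L)$ events.

\emph{Correctness.} Fix a secret string $s_w$ with $w=a_1\cdots a_m$. Let $A_j(y)$ be the set of $v$ such that some string reaches the cell $y$ with clock events $a_1\cdots a_j$ after using the writer of $v$. Then $A_0(y)=\emptyset$. For $j\ge1$, we have $A_j(y)=\mathrm{out}_{a_j}(y)$ at written cells, and $A_j(y_i)=A_{j-1}(y_{i+1})$ for $i<N$. In particular, all these sets are upward closed.

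A string with the history of $s_w$ has clock events $w\$$, with $\$$ visible. It therefore ends at the last state of a tester. If it is not secret, it has used exactly one writer and has passed through some $r_{y,v'}$ to $\theta_{v'}$. By~\eqref{eq:test}, such a string exists exactly when there are an index $j$, a read cell $y$ and elements $v\le v'$ with $v\in A_{j-1}(y)$ and $v'\notin\mathrm{in}_{a_j}(y)$. By upward closure, $s_w$ is thus a violation exactly when
\[
A_{j-1}(y)\subseteq\mathrm{in}_{a_j}(y)\qquad\text{for all $j\in[m]$ and all read cells $y$.}
\]
At the cells $y'_l$, this says that consecutive instructions have matching control states. At $y_1$, it says that each claim contains the first memory entry. Together with the restriction on $w$ imposed by the secret branch, these conditions say that $w$ is an accepting computation. \qed

\subsection*{Proof of Lemma~\ref{lem:inplace}}

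The program guesses a path of $Obs(\tilde G)$ block by block, and finally tests the condition of Theorem~\ref{thm:main}. It stores a set of configurations with a common $O$. Register $x$ holds the minimal pairs $(F,Q)$ at plant state $x$; by Lemma~\ref{lem:sim}, discarding the other pairs loses nothing.

The control holds $O$ and a \emph{frame} containing all stored pairs. A frame is either the set of pairs with one given queue, or a set
\[
\{(F,Q\mu):(F,Q)\in\mathcal C(c,T)\},
\]
restricted in both cases to pairs that satisfy the disjointness condition. By Lemma~\ref{lem:embed}, $\beta_k$ values per register suffice within any frame. The number of frames depends only on $k$. A change of frame is carried out one register at a time. Between blocks, a frame of the second kind will have $c\in O\cup\un\mu$. Then both kinds are closed under silent steps.

To \emph{close} the stored set under some moves, go through those moves, merge the successors of the source register into the target register, and keep the minimal pairs. Each merge involves at most two registers. The upward closures of the registers only grow, so $n\beta_k$ rounds reach a fixed point.

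Suppose that the next block is $\sigma\mu'$, with $\sigma$ of class $c'$. The program blocks unless $\un{\mu'}\subseteq O\cup\{c'\}$. For the final test, put $c'=0$. Let $W$ be the longest queue of the current frame.

\emph{Step 1.} Repeat the following while $W\ne\epsilon$ and either $c'=0$ or $\un W\cap\{0,c'\}\ne\emptyset$. Close the stored set under silent steps of configurations with queue $W$. Then, in each register, replace the unsettled pairs with queue $W$ by their pops and delete the settled ones. Remove the first marker of $W$.

No configuration with the old queue $W$ is final or has a block step of class $c'$. Indeed, if $0\in\un W$ it is unsettled, and if $c'\in\un W$ the side condition fails. In the remaining case $c'=0$, and the target would violate~\eqref{eq:live}. Every useful run from such a configuration must therefore pop, and the stored pops account for all these runs. The contents also remain in a frame. A frame with one queue passes to another such frame. A frame of the second kind with $T\ne\epsilon$ passes to the frame with the first marker of $T$ removed.

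\emph{Step 2.} If $c'=0$, then now $W=\epsilon$, and we close under silent steps within this single queue. If $c'\ne0$, delete all pairs with $c'\in F$; they can never take the next block step, because $F$ only grows. The remaining pairs lie in the frame $\mathcal C(c',W)$. Close under pops and under the silent steps that do not put $c'$ in $F$. These moves stay in that frame.

\emph{Step 3.} For the final test, accept if $O=\emptyset$, some register is nonempty, and all registers outside $X_S$ are empty. Otherwise apply the block step. First update the pairs within each register $x$, deleting those for which the step is not allowed. It remains to send register $x$ to position $\delta(x,\sigma)$. Merge the registers with the same image into one of them and clear the others. The remaining map is injective, so it extends to a permutation, which is carried out by swaps.

If $c'=0$, the new frame has the single queue $\mu'$. Otherwise it is $\{(F,Q\mu'):(F,Q)\in\mathcal C(c',W)\}$, and $c'$ lies in the new $O$ or in $\un{\mu'}$, as required. The registers now hold the next observer state. The control graph has polynomial size, and Theorem~\ref{thm:main} shows that the program accepts exactly when the system is not opaque. \qed

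\end{document}
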